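# The Price of Sound Hypotheses in Exact Learning of Lightweight Ontologies

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study how many entailment and equivalence queries are needed to learn a description logic TBox of size $N$ when the learner is *sound*, that is, proposes only hypotheses that follow from the target. Without this restriction, essentially $O(N\log N)$ queries suffice for each logic that we consider. With it, we obtain three main results: (1) DL-Lite$_{\mathcal R}$ requires $N^{3/2}$ queries up to a factor $\sqrt{\log N}$, and the upper bound is attained by a randomized polynomial time algorithm; (2) its extension DL-Lite$^{\exists}_{\mathcal R}$ with $\mathcal{ELI}$ concepts on the right-hand side requires $N^2$ queries up to logarithmic factors; and (3) $\mathcal{EL}$ requires $2^{\Omega(\sqrt N)}$ queries, however large they are allowed to be.

---

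In exact learning of ontologies, an algorithm reconstructs a TBox $\mathcal T$ by questioning an oracle that stands for a domain expert. The protocol of Konev, Lutz, Ozaki, and Wolter (2014; 2018) has two kinds of questions:

- an *entailment query* asks whether a given inclusion follows from $\mathcal T$;
- an *equivalence query* submits a hypothesis $\mathcal H$. Unless $\mathcal H$ is equivalent to $\mathcal T$, the oracle returns an inclusion entailed only by $\mathcal T$ (a *positive counterexample*) or only by $\mathcal H$ (a *negative* one).

Konev et al. stress that their algorithms submit only hypotheses with $\mathcal T\models\mathcal H$. The expert then never has to detect an error and only has to name something that is missing. We call such learners *sound*. Soundness does not affect polynomial learnability, since a learner can check every axiom before submitting it. But each check is another question to the expert. In this paper we ask how many questions soundness really costs.

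The answer is different for each of three logics. In the table, $N$ is the size of the target. We suppress a $\log^*$ dependence on the size of counterexamples in the last two rows.

| | unrestricted | sound, lower bound | sound, upper bound |
|---|---|---|---|
| DL-Lite$_{\mathcal R}$ | $O(N\log N)$ | $\Omega(N^{3/2})$ | $O(N^{3/2}\sqrt{\log N})$ |
| DL-Lite$^{\exists}_{\mathcal R}$ | $O(N\log N)$ | $\Omega(N^2/\log N)$ | $O(N^2\log N)$ |
| $\mathcal{EL}$ | $O(N\log N)$ | $2^{\Omega(\sqrt N)}$ | |

The first row includes the most basic task in this area, learning a concept hierarchy. Konev et al. set it aside as trivial, because one can ask about all of the quadratically many inclusions. We give what is, to our knowledge, the first polynomial time algorithm with subquadratically many queries. It needs no assumption on the depth, width, or degrees of the hierarchy, and its exponent $3/2$ is optimal among sound learners. The other upper bounds in the table count queries only: the queries may be very large and the learners are not efficient.

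The second row shows that no sound algorithm for DL-Lite$^{\exists}_{\mathcal R}$ can be substantially subquadratic. The third row sheds light on the theorem of Konev et al. that $\mathcal{EL}$ is not polynomially learnable. For unrestricted learners, that theorem concerns the size of the queries, since few large ones suffice. For sound learners, even queries of unlimited size do not help.

We present the upper bounds first and the lower bounds afterwards. Two lemmas are proved in the appendix.

**Related Work.** Hypotheses that are contained in the target are familiar from closure algorithms (Helmbold, Sloan, and Warmuth 1990). Our unrestricted learner adapts halving (Littlestone 1988) and its combination with small certificates (Hegedűs 1995; Hellerstein et al. 1996; Chase and Freitag 2020). We include it as the baseline for comparison.

Learning a hierarchy from entailment queries alone is studied as poset sorting or as reconstruction from path queries. It takes quadratically many queries even for sparse acyclic graphs (Wang and Honorio 2016). Better bounds are known for trees of bounded degree (ibid.) and for orders of small width (Daskalakis et al. 2011). Closest to our algorithm is that of Afshar and Goodrich (2022), who learn $n$-vertex butterfly networks with $O(n^{3/2}\log^2 n)$ path queries by exploring from sampled vertices. We also use random landmarks (Ullman and Yannakakis 1991) and bisection in acyclic graphs (see Courtiel, Dorbec, and Lecoq 2022). Our $\mathcal{EL}$ bound uses the adversary of Angluin (1988) and the idea of Konev et al. of hiding a marked path in a full binary tree.

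## Preliminaries

A *role* is a role name $r$ or its inverse $r^-$. The $\mathcal{ELI}$ concepts are built from concept names and $\top$ using $\sqcap$ and $\exists r.C$, and those without inverses are the $\mathcal{EL}$ concepts. *Basic concepts* are the concept names and the concepts $\exists r.\top$. We consider three languages:

- DL-Lite$_{\mathcal R}$ has inclusions between basic concepts and inclusions between roles;
- DL-Lite$^{\exists}_{\mathcal R}$ additionally has $B\sqsubseteq C$ with $B$ basic and $C$ an $\mathcal{ELI}$ concept;
- $\mathcal{EL}$ has inclusions between $\mathcal{EL}$ concepts.

A *TBox* is a finite set of inclusions, with the usual semantics. We identify concepts with labelled trees. Recall that $\mathcal T\models C\sqsubseteq D$ iff $D$ maps homomorphically, root to root, into the *canonical model* obtained by chasing $C$ with $\mathcal T$ (Konev et al. 2018). For a word $\sigma=i_1\cdots i_k$ over $\{0,1\}$, we abbreviate $\exists r_{i_1}.\cdots\exists r_{i_k}.C$ by $\exists\sigma.C$.

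The learner knows the language and a finite signature $\Sigma$ containing the symbols of $\mathcal T$. Queries and counterexamples use this language and signature. We put $N=|\Sigma|+|\mathcal T|$, where $|\mathcal T|$ is the length of $\mathcal T$ with each name counted as one symbol. By adding tautologies one can assume that all of $\Sigma$ occurs in $\mathcal T$. We write $m$ for the size of the largest counterexample.

A learner may toss coins, but it must always finish with a successful equivalence query. It is *sound* if, in every run, every hypothesis follows from the target. We measure the expected number of queries for the worst target and oracle. An inclusion is *affirmed* once it has received the answer 'yes' or has been returned as a positive counterexample.

**Lemma 1** *The hypothesis of a sound learner follows from every TBox $\mathcal T'$ for which all earlier answers are correct. This applies in particular if $\mathcal T\models\mathcal T'$ and $\mathcal T'$ entails all affirmed inclusions.*

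**Proof.** The run so far is also a run with target $\mathcal T'$. For the second statement, note that all counterexamples are positive and that $\mathcal T'$ entails no rejected inclusion. ∎

## Learning DL-Lite$_{\mathcal R}$ TBoxes with Sound Hypotheses

Let $V$ be the set of basic concepts and roles over $\Sigma$, and let $n=|V|\le4|\Sigma|$. Define a graph on $V$ with an edge $(B,B')$ for each $B\sqsubseteq B'\in\mathcal T$. For each $r\sqsubseteq r'\in\mathcal T$, add the edges $(r,r')$ and $(\exists r.\top,\exists r'.\top)$ and the corresponding two edges for the inverses. Then $\mathcal T\models x\sqsubseteq y$ iff $y$ is reachable from $x$ (see Lembo, Santarelli, and Savo 2013).

Fix an enumeration of $V$. Write $x\prec y$ if $\mathcal T\models x\sqsubseteq y$ and, in case also $\mathcal T\models y\sqsubseteq x$, the element $x$ is listed strictly before $y$. This is a strict partial order. Let $E$ be its set of *covers*, the pairs $x\prec y$ with nothing in between. The two elements of a cover are *neighbours*. A cover either joins consecutive members of an equivalence class, or joins the last member of one class to the first member of another, in which case the graph has an edge between the two classes. Hence $|E|=O(N)$.

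To *compare* $x$ and $y$, the learner asks $x\sqsubseteq y$ and $y\sqsubseteq x$ (a concept and a role need no query). Results are stored and never asked for twice. The pair $(x,y)$ is *confirmed* once a comparison has shown $x\prec y$. The hypothesis $\mathcal H$ always consists of the affirmed inclusions, so the learner is sound. A minimal element of a set $R$ can be found with fewer than $|R|$ comparisons, by scanning $R$ and replacing the current candidate whenever a smaller element is met. The same holds for a maximal element.

Comparing the two sides of a counterexample $x\sqsubseteq y$ yields a *new pair*, one outside the transitive closure of the previously confirmed pairs. This is clear if $x\prec y$. Otherwise $x$ and $y$ are equivalent and $y\prec x$. A confirmed path from $y$ to $x$ would then consist of equivalences contained in $\mathcal H$, giving $\mathcal H\models x\sqsubseteq y$.

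**Example 2** Let $\mathcal T=\{X_i\sqsubseteq P,\ P\sqsubseteq Y_i\mid 1\le i\le k\}$. The oracle can return the $k^2$ inclusions $X_i\sqsubseteq Y_j$ one by one, and by Lemma 1 a sound learner cannot generalize from them. Thus sound equivalence queries alone do not beat the quadratic bound. The learner can instead search for $P$, using about $n$ comparisons. The two costs meet at $k=\sqrt n$.

The difficulty in general is to recognize when such a search is worth its cost. Put
$$s=\big\lceil\sqrt{n/\ln n}\,\big\rceil,\qquad w=3s\ln n .$$
We assume that $n$ is large enough for $w\le s^2$; otherwise the learner compares all pairs.

The algorithm starts by drawing a sample $S\subseteq V$. The elements of $S$ and their neighbours are the *landmarks*. A pair $x\prec y$ is *open* if the interval $[x,y]=\{z\mid x\preceq z\preceq y\}$ contains no landmark. Landmarks are compared with everything, so all new pairs are open.

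The algorithm also maintains a set $K\subseteq E$ of confirmed covers. It determines $2n$ sets of pairs, which we call *fringes*:
$$\begin{aligned}
\mathrm{Lo}(y)&=\{(x,y)\text{ open}\mid\text{there is no }(x,z)\in K\text{ with }z\preceq y\},\\
\mathrm{Up}(x)&=\{(x,y)\text{ open}\mid\text{there is no }(z,y)\in K\text{ with }x\preceq z\}.
\end{aligned}$$
The learner does not know the contents of the fringes. They can only shrink as $K$ grows. Let $\mathrm{in}(y)$ and $\mathrm{out}(x)$ denote degrees in $K$. The *weight* of $\mathrm{Lo}(y)$ is $1+\mathrm{in}(y)$, and that of $\mathrm{Up}(x)$ is $1+\mathrm{out}(x)$.

```
Algorithm 1  The sound learning algorithm for DL-Lite_R
1  Put each element of V into S independently with probability 1/s
2  Find the landmarks and compare each with all of V        (Lemma 3)
3  Set K = ∅
4  while the equivalence query H returns a counterexample do
5      Obtain a new pair (u,v) from the counterexample
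6      Select a fringe Φ and confirm a further pair in it   (Lemma 4)
7      Let d be the weight of Φ
8      With probability min(1, d/s²), add |Φ| covers to K   (Lemma 5)
9  end while
```

The next three lemmas implement Lines 2, 6, and 8. Let $\Gamma(x,y)$ consist of the elements of $[x,y]$ and their neighbours. Call $S$ *good* if $|\Gamma(x,y)|\le w$ for all open pairs $(x,y)$.

**Lemma 3** *Line 2 takes $O((n+|E|)\,n/s)$ comparisons in expectation, and $S$ is good with probability at least $1-1/n$.*

**Proof.** For $z\in S$, compute $R=\{y\mid z\prec y\}$. Repeatedly find a minimal element of $R$ and delete it together with everything above it. The elements found are exactly the upper neighbours of $z$, and each costs at most $2n$ comparisons. Lower neighbours are found dually. The expected sum of $1+\text{(number of neighbours of }z)$ over $z\in S$ is $(n+2|E|)/s$, which gives the first claim.

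If $(x,y)$ is open, then $S$ misses $\Gamma(x,y)$. For a fixed pair with $|\Gamma(x,y)|>w$, this has probability at most $e^{-w/s}=n^{-3}$. There are at most $n^2$ pairs. ∎

**Lemma 4** *Given a new pair $(u,v)$, one can select a fringe $\Phi$ and confirm a pair in $\Phi$ that was unconfirmed before the current iteration, using $O(d\log n)$ comparisons, where $d$ is the weight of $\Phi$.*

**Proof.** Let $z{\uparrow}$ be the set of elements reachable from $z$ in $K$, and $z{\downarrow}$ the set of those from which $z$ is reachable. Both contain $z$. Since $(u,v)$ is new, $u{\uparrow}$ and $v{\downarrow}$ are disjoint.

We maintain a confirmed pair $(x,y)\in u{\uparrow}\times v{\downarrow}$ and sets
$$U\supseteq\{z\in x{\uparrow}\mid z\prec y\},\qquad W\supseteq\{z\in y{\downarrow}\mid x\prec z\}.$$
Initially $(x,y)=(u,v)$ and $U=W=V$. Say that $x$ is *centred* if $|U\cap z{\uparrow}|\le|U|/2$ for every $K$-successor $z$ of $x$. Define this dually for $y$, using $W$ and $K$-predecessors. Repeatedly apply the first applicable rule:

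1. If $x$ is not centred, choose $z\in x{\uparrow}$ with $|U\cap z{\uparrow}|>|U|/2$ such that no $K$-successor of $z$ has this property. Compare $z$ and $y$. If $z\prec y$, set $x:=z$. Otherwise set $U:=U\setminus z{\uparrow}$.
2. If $y$ is not centred, proceed dually.
3. If $\mathrm{out}(x)\le\mathrm{in}(y)$, compare $y$ with all $K$-successors of $x$. If one of them, $z$, satisfies $z\prec y$, set $x:=z$ and $U:=U\cap z{\uparrow}$. If none does, stop and select $\mathrm{Lo}(y)$. If instead $\mathrm{out}(x)>\mathrm{in}(y)$, proceed dually.

The rules preserve the invariants, so $U$ and $W$ remain nonempty. Rule 3 either stops or halves one of them. Rule 1 either halves $U$ or makes $x$ centred, and $x$ then stays centred until $U$ is halved. Rule 2 behaves dually. Thus there are $O(\log n)$ rule applications.

Rule 3 costs $\min(\mathrm{out}(x),\mathrm{in}(y))$ comparisons. It leaves the side of larger degree unchanged, and hence centred. Therefore $\max(\mathrm{out}(x),\mathrm{in}(y))$ does not decrease from one application of Rule 3 to the next. At the last application it equals $d-1$, which proves the cost bound.

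The final pair $(x,y)$ is open because $[x,y]\subseteq[u,v]$. It is not in $K$, and so the stopping condition places it in the selected fringe. If it had been confirmed before this iteration, then $(u,v)$ would not be new. ∎

**Lemma 5** *If $S$ is good, then for any fringe $\Phi$ one can add $|\Phi|$ further covers to $K$ using at most $n+3w|\Phi|$ comparisons.*

**Proof.** By symmetry, let $\Phi=\mathrm{Lo}(v)$. Comparing $v$ with all of $V$ determines $X=\{x\mid(x,v)\in\mathrm{Lo}(v)\}$. For $x\in X$, let
$$I_x=\{y\in v{\downarrow}\mid x\prec y\}.$$
This set can be computed by searching backwards from $v$ along $K$ and expanding only elements above $x$. While $X\neq\emptyset$, do the following:

1. Compute $I_x$ for all $x\in X$, using the current $K$.
2. Choose $x\in X$ with $|I_x|$ least, and let $X'=\{x'\in X\mid I_{x'}=I_x\}$.
3. Find a maximal element $z$ of $X'$ and a minimal element $y$ of $I_z$.
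4. Add $(z,y)$ to $K$ and remove $z$ from $X$.

The set $X$ continues to describe $\mathrm{Lo}(v)$, and $(z,y)$ was not in $K$ before. We show that it is a cover. If $z\prec x'\in X$, then $I_{x'}\subseteq I_z$, and so $x'\in X'$ by the choice of $x$. This contradicts the maximality of $z$. Thus every $y'$ with $z\prec y'\prec v$ lies outside $X$. Since $(y',v)$ is open, $y'$ has a $K$-successor in $[y',v]$, and iterating gives $y'\in v{\downarrow}$. Hence $I_z=[z,v]\setminus\{z\}$, and its minimal element $y$ covers $z$.

It remains to count. Step 1 compares each $x$ only with members of $\Gamma(x,v)$, which makes at most $w$ comparisons per $x$ over all rounds. Finding $y$ costs at most $w$ per round. For finding $z$, charge one comparison to each $x'\in X'$. Since $y\in I_{x'}\subseteq[x',v]$, we have $z\in\Gamma(x',v)$. As $z$ is different in every round, each $x'$ is charged at most $w$ times. ∎

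Goodness was used only for the cost, so the procedure finds covers for every $S$. We can now prove the main result of this section.

**Theorem 6** *Algorithm 1 is a sound polynomial time learner for DL-Lite$_{\mathcal R}$. Its expected number of queries is $O(N\sqrt{n\log n})$, and thus $O(N^{3/2}\sqrt{\log N})$.*

**Proof.** Every iteration confirms a further pair. So the algorithm always stops after $O(n^2)$ queries and polynomial time. By Lemma 3, samples that are not good contribute $O(n)$ to the expectation.

Fix a good $S$, and let $D$ be the sum of the weights $d$ over all iterations. The selected fringe contains an open pair, so $d\le w\le s^2$. Call an iteration *small* if $|\Phi|\le s$ in Line 6, and *large* otherwise.

The pairs that Lemma 4 provides in the small iterations of a fixed fringe are distinct. All of them belong to that fringe as it was in the first of these iterations. So each fringe has at most $s$ small iterations. The final weights of all fringes sum to at most $2n+2|E|$. Hence small iterations contribute at most $s(2n+2|E|)$ to $D$.

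Conditioned on the run up to Line 7, a large iteration adds at least $(d/s^2)\cdot s=d/s$ covers to $K$ in expectation. Since $|K|\le|E|$, the expected contribution of large iterations to $D$ is at most $s|E|$. Altogether,
$$\mathbb E[D]\le s(2n+3|E|).$$

Lines 4–6 cost $O(1+D\log n)$ queries. Line 8 invokes Lemma 5 an expected $\mathbb E[D]/s^2$ times, at an expected total cost of at most $n\,\mathbb E[D]/s^2+3w|E|$ comparisons. Since $n/s^2\le\ln n$, these bounds and that of Lemma 3 are all $O((n+|E|)\,s\log n)$. ∎

## Learning with Unrestricted Hypotheses

An unrestricted learner can follow the majority of the TBoxes that are still possible. The following lemma, proved in the appendix, lets it recover when the majority view is not closed under entailment.

**Lemma 7** *In each of the three languages, if $\mathcal H\models\alpha$, then there is a sequence of inclusions of the language that ends with $\alpha$ and in which every member belongs to $\mathcal H$ or follows from at most two earlier members.*

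**Theorem 8** *Each of the three languages has a deterministic learner that asks $O(N\log N+\log^* m)$ queries.*

**Proof.** The learner keeps two bounds $a$ and $b$, initially $1$. Let $\mathfrak V$ be the set of $\Sigma$-TBoxes of size at most $a$ that agree with all answers so far. Whenever $\mathfrak V$ is empty, $a$ is doubled. An inclusion is *likely* if more than two thirds of $\mathfrak V$ entail it.

The learner submits the set $\mathcal H$ of likely inclusions of size at most $b$. For a counterexample $\alpha$ there are three cases.

1. If $\alpha$ is positive and not likely, or negative and likely, then it eliminates at least a third of $\mathfrak V$.
2. If $\alpha$ is negative and not likely, take a sequence as in Lemma 7 and its first member $\beta$ that is not likely. Then $\beta$ follows from at most two likely inclusions, so more than a third of $\mathfrak V$ entail it. The learner asks $\beta$, and either answer eliminates at least a third of $\mathfrak V$.
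3. If $\alpha$ is positive and likely, then $|\alpha|>b$. The learner sets $b:=2^{|\alpha|}$.

Case 3 occurs $O(1+\log^* m)$ times. For each value of $a$ we have $|\mathfrak V|\le2^{O(a\log N)}$, so Cases 1 and 2 occur $O(a\log N)$ times. Summing over the values $a\le 2N$ gives the bound. ∎

In DL-Lite$^{\exists}_{\mathcal R}$, all axioms with the same left-hand side can be checked at once.

**Theorem 9** *DL-Lite$^{\exists}_{\mathcal R}$ has a deterministic sound learner that asks $O(N^2\log N+N\log^* m)$ queries.*

**Proof.** Simulate the learner of Theorem 8. Before submitting $\mathcal H$, ask $B\sqsubseteq C_1\sqcap\dots\sqcap C_k$ for each basic concept $B$, where the $C_i$ are the right-hand sides for $B$ in $\mathcal H$. Also check the role inclusions of $\mathcal H$, which takes $O(N^2)$ queries over the whole run. If a check fails, pass the failed inclusion to the simulated learner as a negative counterexample. Otherwise submit $\mathcal H$. Only counterexamples from the oracle can lead to Case 3, so the bound follows. ∎

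## Limits of Learning with Sound Hypotheses

In both DL-Lite lower bounds, the learner must choose between verifying many consequences separately and finding the concept names that explain them. We first show that finding these names is expensive.

Consider one or two *groups* of $n$ concept names. Each group is placed on $\mathbb Z_n$ by an independent, uniformly random bijection $\mathrm{pos}$. A *searcher* is a deterministic procedure that learns about $\mathrm{pos}$ only through the following moves, where a name is *located* once the searcher has been told its position.

- It may *look up* which name of a group has a given position.
- It may *guess* an equation $\mathrm{pos}(A)=q$ or $\mathrm{pos}(A)=f(\mathrm{pos}(A'))$, where $A$ is not located, $A'\neq A$, and $f$ is a function on $\mathbb Z_n$. It is told whether the guess is true. If so, the guess *succeeds* and the names in it become located.

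**Lemma 10** *Let $1\le t\le n/12$, and suppose that a searcher looks up at most $n/3$ names, whatever it is told. Then the probability that $t$ of its first $\lfloor tn/12\rfloor$ guesses succeed is less than $1/2$.*

**Proof.** Let $Q=\lfloor tn/12\rfloor$ and fix $I\subseteq\{1,\dots,Q\}$ with $|I|=t$. Consider the modified run in which guesses with index outside $I$ are declared false without being checked. Guesses with index in $I$ are checked, and the run is aborted if one of them fails.

At each point of the modified run, $\mathrm{pos}$ is uniform subject to the located positions. Even given $\mathrm{pos}(A')$, an unlocated name $A$ has at least $n-n/3-2t\ge n/2$ equally likely positions. So all $t$ checks succeed with probability at most $(2/n)^t$.

If the first $t$ successes of the real run have index set $I$, then the two runs coincide up to the last of them. Summing over $I$ gives the bound $\binom Qt(2/n)^t\le(e/6)^t<1/2$. ∎

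**Theorem 11** *Every sound learner for DL-Lite$_{\mathcal R}$ needs $\Omega(N^{3/2})$ queries, even when $\Sigma$ contains only concept names.*

**Proof.** Let $k$ be a multiple of $6$ and $n=k^2$. The signature consists of names $X_{j,i}$ and $Y_{j,i}$ for $0\le i,j<k$ and one group of $n$ *hubs*. Let $P_j$ be the hub at position $j$, and put
$$\mathcal T=\{X_{j,i}\sqsubseteq P_j,\ \ P_j\sqsubseteq Y_{j,i}\mid 0\le i,j<k\}.$$
Then $N=\Theta(k^2)$. The oracle answers an equivalence query with the first inclusion $X_{j,i}\sqsubseteq Y_{j,i'}$ that the hypothesis does not entail. The *first phase* ends when there is none.

An entailment query depends on $\mathrm{pos}$ only if it is $X_{j,i}\sqsubseteq P$ or $P\sqsubseteq Y_{j,i}$ for a hub $P$, and then it asks whether $\mathrm{pos}(P)=j$. So, once the coins are fixed, learner and oracle together form a searcher during the first phase.

Suppose that $P_j$ is not located when the phase ends. We claim that all $k^2$ inclusions $X_{j,i}\sqsubseteq Y_{j,i'}$ have been affirmed. If one has not, obtain $\mathcal T'$ by replacing $X_{j,i}\sqsubseteq P_j$ with the inclusions $X_{j,i}\sqsubseteq Y_{j,i''}$ for $i''\ne i'$. The only consequences lost are $X_{j,i}\sqsubseteq P_j$ and $X_{j,i}\sqsubseteq Y_{j,i'}$, and neither has been affirmed. By Lemma 1 the hypothesis does not entail the latter, a contradiction.

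Hence a first phase of at most $k^3/24$ queries must locate at least $t=k/2$ hubs. By Lemma 10 this has probability less than $1/2$. Averaging over $\mathrm{pos}$ and the coins, some target requires at least $k^3/48$ queries in expectation. ∎

In Algorithm 1, a single pass through the signature can reveal many covers. Nested existential restrictions allow us to place the hubs at different nodes of a tree, where they have to be searched for separately.

**Theorem 12** *Every sound learner for DL-Lite$^{\exists}_{\mathcal R}$ needs $\Omega(N^2/\log N)$ queries, regardless of their size.*

**Proof.** Let $n$ be a large prime. The signature consists of role names $r_0,r_1$, *sources* $X_q$ for $q\in\mathbb Z_n$, a group of *hubs*, and a group of *sinks*. Let $P_q$ and $Y_q$ be the hub and the sink at position $q$, and put $\mathrm{pos}(X_q)=q$. For each $q$, the target contains
$$X_q\sqsubseteq P_q,\qquad P_q\sqsubseteq Y_q\sqcap\exists r_0.P_{2q}\sqcap\exists r_1.P_{2q+1}.$$
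Then $N=\Theta(n)$. For a word $\sigma$ with binary value $c$, let $q\cdot\sigma=2^{|\sigma|}q+c \bmod n$. The map $q\mapsto q\cdot\sigma$ is a permutation. The canonical model of $P_q$ is the full binary tree in which node $\sigma$ has the labels $P_{q\cdot\sigma}$ and $Y_{q\cdot\sigma}$. That of $X_q$ additionally has $X_q$ at the root. For all other left-hand sides, and for roles, only tautologies are entailed.

Let $\ell=\lceil\log_2n\rceil$. For $q,p\in\mathbb Z_n$, let $\sigma_{qp}$ be the unique word of length $\ell$ and value below $n$ with $q\cdot\sigma_{qp}=p$. Let $\alpha_{qp}$ be the consequence $X_q\sqsubseteq\exists\sigma_{qp}.Y_p$. The *path* of $(q,p)$ consists of the positions $q\cdot\tau$, where $\tau$ is a prefix of $\sigma_{qp}$. A position, a word, and a prefix length together determine $q$. So each position lies on the paths of at most $(\ell+1)n$ pairs.

*Equivalence queries.* The oracle goes through $p=0,\dots,\lceil n/4\rceil-1$. It looks up $Y_p$ and, if the hypothesis misses some $\alpha_{qp}$, returns the first such inclusion and stops. The first phase ends when it finds none.

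*Entailment queries.* Consider $A\sqsubseteq C$ with $A$ a source or a hub. Each node of the binary tree has at most one successor for each role, including inverse roles. So there is at most one root- and role-preserving map from $C$ to the tree, and it does not depend on $\mathrm{pos}$. If there is none, or if it violates a source label of $C$, the answer is 'no'. Otherwise the query is a conjunction of equations
$$\mathrm{pos}(A')=\mathrm{pos}(A)\cdot\sigma,$$
one for each occurrence in $C$ of a hub or sink $A'$. Check them in turn until one fails.

Each equation is either decided by the located positions or equivalent to a guess. For $A'\ne A$ this holds because $q\mapsto q\cdot\sigma$ is invertible. For $A'=A$ it holds because a linear equation over $\mathbb Z_n$ has $0$, $1$, or $n$ solutions. With fixed coins we thus obtain a searcher that makes at most one failed guess per query.

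Let $t=\lfloor n/(16(\ell+1))\rfloor$.

*Claim. If the first phase has fewer than $t$ successful guesses, then it has at least $n^2/8$ queries.*

The names in successful guesses occupy at most $2t$ positions. Call $(q,p)$ *clean* if $p<n/4$ and its path avoids these positions. There are at least $n^2/4-2t(\ell+1)n\ge n^2/8$ clean pairs. Let $e_p$ be the time of the first equivalence query in which $Y_p$ is looked up, and let $e_{\lceil n/4\rceil}$ be the time at which the phase ends. These times are nondecreasing.

Fix a clean pair $(q,p)$. We show that some inclusion affirmed before $e_{p+1}$ has left-hand side $X_q$ and mentions $Y_p$. Suppose not. No affirmed inclusion with left-hand side $X_q$ mentions a hub on the path either, since that hub would occur in a successful guess.

Take the canonical model of $X_q$. Delete the hub labels at all prefixes of $\sigma_{qp}$ and the label $Y_p$ at $\sigma_{qp}$, and call the result $\mathcal J$. Let $C$ be the concept formed by these prefixes and their children in $\mathcal J$. Obtain $\mathcal T'$ from $\mathcal T$ by replacing $X_q\sqsubseteq P_q$ with $X_q\sqsubseteq C$. Under $\mathcal T'$, the canonical model of $X_q$ is $\mathcal J$, and those of the other basic concepts are unchanged. So $\mathcal T'$ follows from $\mathcal T$ and entails everything affirmed before $e_{p+1}$, but it does not entail $\alpha_{qp}$. The hypothesis at time $e_{p+1}$ does entail $\alpha_{qp}$, contradicting Lemma 1.

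The inclusion just found was not affirmed before $e_p$, because $Y_p$ occurs in no successful guess and is therefore first located at $e_p$. It was thus affirmed during $[e_p,e_{p+1})$. These intervals are disjoint, and each query affirms at most one inclusion. Hence distinct clean pairs yield distinct queries, which proves the claim.

By the claim, a first phase of at most $tn/13$ queries has $t$ successes. They occur among the first $tn/13+t\le tn/12$ guesses. By Lemma 10 this has probability less than $1/2$. So some target requires at least $tn/26=\Omega(n^2/\log n)$ queries in expectation. ∎

We now turn to $\mathcal{EL}$, where a large query can test many candidates at once on its left-hand side. To prevent this, we construct TBoxes in which mentioning a wrong candidate makes every conclusion true.

Let $n\ge2$. The signature consists of concept names $M,Z$ and role names $r_0,r_1,t_1,\dots,t_{n-1}$. For $\sigma\in\{0,1\}^n$, put $G_d=\exists t_d.\exists\sigma.M$ for $1\le d<n$, and put $G_n=Z$. The TBox $\mathcal T_\sigma$, of size $O(n^2)$, consists of

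1. $\top\sqsubseteq\exists\rho.\top$, $\ \exists\rho.Z\sqsubseteq Z$, and $Z\sqsubseteq M\sqcap\exists\rho.Z$, for every role name $\rho$;
2. $\exists\tau.M\sqsubseteq G_{|\tau|}$, for every $\tau$ obtained from a nonempty suffix of $\sigma$ by flipping its first letter;
3. $\exists r_i.G_d\sqsubseteq G_{d+1}$, for $i\in\{0,1\}$ and $1\le d<n$.

The $G_d$ count the length of a path to $M$ that differs from $\sigma$. The learner cannot observe this counter without already knowing $\sigma$. For $\tau\in\{0,1\}^n$ we have
$$\mathcal T_\sigma\models\exists\tau.M\sqsubseteq Z\quad\text{iff}\quad\tau\neq\sigma.\tag{$*$}$$
Indeed, if $\tau\ne\sigma$, apply (2) at the last position where they differ and then apply (3) repeatedly. For $\tau=\sigma$, a countermodel is the tree of $\exists\sigma.M$ together with an unlabelled element $\star$ that is a successor of every element, itself included, for every role name.

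The next lemma, proved in the appendix, says that no other query is more informative.

**Lemma 13** *Every $\mathcal{EL}$ inclusion over this signature is entailed by at most one of the TBoxes $\mathcal T_\sigma$, or by all but at most one.*

**Theorem 14** *Every sound learner for $\mathcal{EL}$ needs $2^{\Omega(\sqrt N)}$ queries, regardless of their size.*

**Proof.** Fix the coins. An adversary maintains the set $S$ of words $\sigma$ for which its answers are correct for $\mathcal T_\sigma$. It answers entailment queries as the majority of all $2^n$ TBoxes would. By Lemma 13, this removes at most one word from $S$. Given a hypothesis, it takes the first $\tau\in S$ and returns $\exists\tau.M\sqsubseteq Z$. By Lemma 1 and $(*)$, the hypothesis does not entail this inclusion, and only $\tau$ is removed.

After $2^{n-1}$ queries, at least half of the words remain and the learner has not finished. For target $\mathcal T_\sigma$, let the oracle imitate the adversary for as long as this is truthful. For uniformly random $\sigma$, the expected number of queries is then at least $2^{n-2}$. ∎

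In these three proofs, Lemma 1 is applied only to TBoxes of size at most $2N$. The lower bounds therefore persist if the learner is given this size bound in advance.

## Future Work

We have determined the cost of soundness for both DL-Lite dialects up to logarithmic factors and shown that it is superpolynomial for $\mathcal{EL}$. Several questions remain. We do not know whether a deterministic sound learner can achieve the exponent $3/2$, or whether an unrestricted learner for DL-Lite$_{\mathcal R}$ can achieve a nearly linear number of queries in polynomial time. It is also open whether the bound of Theorem 9 can be attained with queries of polynomial size. Finally, the cost of soundness for $\mathcal{EL}_{\mathsf{lhs}}$, the other learnable language of Konev et al., is not settled by our results, since conjunctions on the left-hand side allow the hubs of Theorem 11 to be found by binary search.

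## Proofs for: Learning with Unrestricted Hypotheses

**Proof of Lemma 7.** For DL-Lite$_{\mathcal R}$, and for role inclusions in DL-Lite$^{\exists}_{\mathcal R}$, entailment is reachability in the graph described earlier. Each edge follows from one axiom, and two paths are concatenated in one step.

In the remaining cases, $\alpha$ is a concept inclusion $C\sqsubseteq D$. The chase yields trees $C=C_0,C_1,\dots$, where $C_{i+1}$ arises by attaching the right-hand side of an axiom at a node of $C_i$ that satisfies its left-hand side. Here an $r'$-edge also counts as an $r$-edge whenever $\mathcal H\models r'\sqsubseteq r$.

The inclusion $C\sqsubseteq C_0$ is a tautology. The inclusion $C\sqsubseteq C_{i+1}$ follows from $C\sqsubseteq C_i$ and one further inclusion. This is either the axiom itself or, if an axiom $\exists r.\top\sqsubseteq C'$ was triggered by an $r'$-edge, the inclusion $\exists r'.\top\sqsubseteq C'$. The latter follows from the axiom and $r'\sqsubseteq r$.

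For some $i$, the concept $D$ maps into $C_i$ under the same convention on edges. Replace each role in $D$ by the role of its image, read in the direction of traversal, and call the result $D'$. Then $C\sqsubseteq D'$ follows from $C\sqsubseteq C_i$ alone. The roles of $D$ are restored one at a time, each step using one derived role inclusion. ∎

## Proofs for: Limits of Learning with Sound Hypotheses

**Proof of Lemma 13.** A *marked path* is a directed path of $r_0$- and $r_1$-edges that ends in a node labelled $M$. Consider an inclusion $C\sqsubseteq D$.

By (1), $Z$ propagates to the root and implies every concept. So if $Z$ occurs in $C$, then all $\mathcal T_\sigma$ entail the inclusion. If $C$ has a marked path labelled $\tau\in\{0,1\}^n$, then by $(*)$ all $\mathcal T_\sigma$ with $\sigma\ne\tau$ entail it.

Assume that neither case applies. Build $\mathcal I_\sigma$ from the tree of $C$ as follows. At every node of $C$ where a marked path of length $d\ge1$ starts, attach a fresh copy of the tree of $G_d$. Note that $d<n$. Then add the element $\star$ as above. We verify that $\mathcal I_\sigma$ is a model of $\mathcal T_\sigma$.

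- The axioms (1) hold because of $\star$ and because $Z$ is empty.
- A marked path lies either within $C$ or within an attached copy, and in the latter case its label is a suffix of $\sigma$. So a left-hand side of (2) holds only at nodes of $C$ at which the right-hand side was attached.
- As $C$ has no marked path of length $n$, the concept $G_d$ holds only where it was attached. An $r_i$-predecessor of such a node is its parent in $C$, where a marked path of length $d+1$ starts. Hence $d+1<n$ and $G_{d+1}$ was attached there, which gives (3).

Moreover, every marked path of length $n$ in $\mathcal I_\sigma$ is labelled $\sigma$.

Suppose now that $\mathcal T_\sigma\models C\sqsubseteq D$ for some $\sigma$, and take a root-preserving homomorphism from $D$ to $\mathcal I_\sigma$. If it maps an $M$-labelled node to the end of an attached copy, then $D$ has a marked path labelled $\sigma$. In that case $D$ does not map to any $\mathcal I_{\sigma'}$ with $\sigma'\neq\sigma$, and only $\mathcal T_\sigma$ entails the inclusion.

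Otherwise all labelled nodes of $D$, and hence all their ancestors, are mapped into $C$. The rest of $D$ consists of unlabelled subtrees. So $C\sqsubseteq D$ follows from the axioms $\top\sqsubseteq\exists\rho.\top$, and all the TBoxes entail it. ∎
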